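# Learning with Weak Labels Beyond SCAR: Efficient Reductions Are Exactly Risk Rewrites

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for learning from complementary labels and other weak labels are usually obtained by rewriting the classification risk under an assumption such as Selected-Completely-at-Random (SCAR). Much weaker assumptions suffice statistically, so one may hope that risk rewriting is only a convenience. We show that it is a computational necessity. We study all finite supervision models, including those with unknown, instance-dependent transition probabilities, and introduce *local risk rewrites*. Our main theorem states that one model can drive every learner for another model by an efficient black-box reduction if and only if non-negative local rewrites exist. Otherwise, every reduction needs exponentially many steps. For statistical-query learners, signed rewrites suffice. Assuming the hardness of Learning with Errors, we prove the converse against all polynomial-time algorithms for known transition matrices, for binary labels, and for complementary labels with class-wise selection rates of at most 1/2. In the last case, SCAR can be relaxed for one class, but not for two, however slightly.

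## 1 Introduction

A complementary label names a class to which an example does not belong. To train with such labels, one typically expresses the ordinary risk as an expectation over the observed data. This has been done for uniformly drawn labels (Ishida et al., 2017; Feng et al., 2020). Wang et al. (2024) extended it to the SCAR setting, in which each class is selected at its own constant rate. The same recipe underlies much of weakly supervised learning (van Rooyen & Williamson, 2018; Chiang & Sugiyama, 2023).

Wang et al. (2024) point to two drawbacks. The selection rates may not depend on the instance, a restriction shared by work on biased labels (Yu et al., 2018; Mai et al., 2026). Also, the estimator has negative terms. Neither drawback is statistically necessary. When the true label is a function of the instance, exhaustive search learns under unknown, instance-dependent mechanisms (Liu & Dietterich, 2014; Wang et al., 2020).

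What risk rewriting offers is *efficiency*, because it lets us reuse an existing learner. Kearns (1998) and Fotakis et al. (2021) made this precise for statistical-query (SQ) learners and invertible transitions. In the other direction, Diakonikolas et al. (2025) proved SQ lower bounds when one row of the transition matrix is a mixture of the others. That obstruction never occurs for complementary labels with positive rates. We therefore ask which weak labels allow existing learners to be reused, and whether any technique can do so where risk rewriting fails.

**Table 1.** Comparison with previous results.

| Result | Instance-dependent rates | Complementary labels | Reuses a learner | Computational lower bound |
|---|:-:|:-:|:-:|:-:|
| Liu & Dietterich (2014) | ✓ | ✓ | ✗ | ✗ |
| Fotakis et al. (2021), finite labels | ✗ | ✓ | ✓ | ✗ |
| Wang et al. (2024) | ✗ | ✓ | ✓ | ✗ |
| Diakonikolas et al. (2025) | ✗ | ✗ | ✗ | ✓ |
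| This paper | ✓ | ✓ | ✓ | ✓ |

Table 1 places our results. There are three contributions.

- **An algorithm.** A recursive procedure learns efficiently from local rewrites, even when no unbiased risk estimator exists (Theorem 3).
- **A complete classification.** For every pair of identifiable finite supervision models, an efficient black-box reduction exists exactly when this procedure applies with non-negative coefficients (Theorem 4). This result is unconditional.
- **The limit of SCAR.** We give a hardness criterion that applies to all polynomial-time algorithms (Theorem 7). It matches the signed version of the procedure for several families of models, including the class-wise relaxations of SCAR (Corollary 8). We do not prove that it matches for every model.

## 2 Preliminaries

### 2.1 Learning with Ordinary Labels

Let $\mathcal X=\{0,1\}^n$ and $\mathcal Y=\{1,\dots,q\}$, with $q\ge2$ fixed. A target $f:\mathcal X\to\mathcal Y$ belongs to a concept class, and $x$ follows an arbitrary distribution $\mathcal D$. The risk of a classifier $h$ is
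$$R(h)=\mathbb P(h(x)\ne f(x)).$$
A learner must achieve $R(h)\le\epsilon$ with probability at least $1-\delta$, for every $f$ and $\mathcal D$. It is *efficient* if training and prediction take time $\mathrm{poly}(n,1/\epsilon,1/\delta)$. Its output need not belong to the class.

An *efficient SQ learner* accesses the data only through estimates of $\mathbb E[\phi(x,f(x))]$. The functions $\phi$ are efficiently computable with values in $[-1,1]$, and the estimates have inverse-polynomial accuracy. This model covers gradient methods that tolerate small errors in the gradient (Feldman et al., 2017).

### 2.2 Learning with Weak Labels

**Definition 1 (Supervision model).** A model $\mathcal B$ consists of a finite alphabet $\mathcal Z_{\mathcal B}$ and a finite set $\mathcal T$ of *types*. Each type $t$ has a label $\ell(t)\in\mathcal Y$ and a rational probability row vector $B_t$ on $\mathcal Z_{\mathcal B}$. Every label has at least one type. Put
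$$\mathcal B_y=\operatorname{conv}\{B_t:\ell(t)=y\}.$$
A *$\mathcal B$-source* draws $x\sim\mathcal D$ and then a weak label $z$ from an unknown law $\kappa(x)\in\mathcal B_{f(x)}$. The model is *identifiable* if the polytopes $\mathcal B_y$ are pairwise disjoint.

Equivalently, a source draws a triple $(x,t,z)$ with $\ell(t)=f(x)$ and $z\mid(x,t)\sim B_t$, and hides $t$. A known transition matrix has one type per label. Ordinary labels form the model $\mathrm{ORD}$, whose matrix is the identity. Partial labels, positive-unlabeled data and bounded instance-dependent noise also fit the definition.

The model is fixed and known, and our polynomials may depend on it. Under an identifiable model, every class of size $2^{\mathrm{poly}(n)}$ is learnable from polynomially many examples (Lemma 10). For such models, the obstacles below are purely computational.

### 2.3 Generation Processes of Complementary Labels

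In the following identifiable models, the weak label is a set $\bar Y\subseteq\mathcal Y\setminus\{y\}$. All parameters are rational.

- $\mathrm{UNI}_j$: the set is uniform among those of size $j$, where $1\le j\le q-1$.
- $\mathrm{RATE}(\underline c,\bar c)$: each $k\ne y$ is selected with a probability in $[\underline c_k,\bar c_k]\subset(0,1]$, which may depend on $x$. The dependence between selections is unrestricted.
- $\mathrm{SCAR}(c)=\mathrm{RATE}(c,c)$: this is Assumption 1 of Wang et al. (2024) for deterministic labels.
- $\mathrm{IND}(\underline c,\bar c)$: the types are the product laws with rates in $\{\underline c_k,\bar c_k\}$. This covers independent selections with instance-dependent rates.
- $\mathrm{BIAS}(T,\xi)$: a single label $k$ is drawn with a probability in $[(1-\xi)T_{yk},(1+\xi)T_{yk}]$. Here $0\le\xi<1$, and the stochastic matrix $T$ vanishes exactly on its diagonal.

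## 3 Methodology

### 3.1 Local Risk Rewrite

Call a set $I\subseteq\mathcal T$ *mixed* if it contains types of at least two labels.

**Definition 2 (Local rewrite).** A *rewrite of $\mathcal B$ into $\mathcal A$ on $I$* is a matrix $M\in\mathbb R^{\mathcal Z_{\mathcal B}\times\mathcal Z_{\mathcal A}}$ such that
$$B_tM\in d_t\,\mathcal A_{\ell(t)}\quad\text{with } d_t\ge0,\qquad\text{for every }t\in I,$$
and such that $\{t\in I:d_t>0\}$ is mixed. The rewrite is *non-negative* if all entries of $M$ are non-negative.

For $\mathcal A=\mathrm{ORD}$, any loss $\mathcal L$ and any source with types in $I$, this gives
$$\mathbb E\Big[\sum_y M_{zy}\,\mathcal L(h(x),y)\Big]=\mathbb E\big[d_t\,\mathcal L(h(x),f(x))\big].\tag{1}$$
The usual unbiased risk estimator is the case $I=\mathcal T$ and $d_t\equiv1$. A local rewrite may reweight the instances in an unknown way, and may discard all but two classes.

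The constraints on $M$ define a rational polyhedral cone. Existence of a rewrite can therefore be checked with one linear program per label, and $M$ can be taken rational.

### 3.2 Peeling Strategy

A classifier trained through a rewrite is reliable only on the types with $d_t>0$. Whatever it predicts, however, it rules out at least one of those types. It thus supplies a new piece of complementary information, and we can recurse.

> **Algorithm 1: PEEL$(I)$**
>
> **Input:** weakly labeled examples with types in $I$, and a base learner.
>
> 1. If $I$ is not mixed, return the constant classifier given by its label (any label if $I$ is empty).
> 2. Take a rewrite $M$ on $I$, and use it to train a classifier $h$ with the base learner.
> 3. For each $k\in\mathcal Y$, put $I_k=\{t\in I: d_t=0\text{ or }\ell(t)=k\}$. Obtain $h_k$ by running PEEL$(I_k)$ on fresh examples with $h(x)=k$.
>
> **Output:** the classifier $x\mapsto h_{h(x)}(x)$.

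Write $\mathcal B\succeq\mathcal A$ if there is an *efficient black-box reduction*. This is one algorithm that works for every concept class. Given oracle access to any $\mathcal A$-learner for the class, together with its polynomial sample bound, it learns the class efficiently from $\mathcal B$-sources.

Say that $\mathcal B$ *preserves SQ learnability* if every class with an efficient SQ learner is efficiently learnable from $\mathcal B$-sources.

**Theorem 3.**

(a) If every mixed set has a non-negative rewrite into $\mathcal A$, then $\mathcal B\succeq\mathcal A$.

(b) If every mixed set has a rewrite into $\mathrm{ORD}$, then $\mathcal B$ preserves SQ learnability.

The proof is in Appendix B.

### 3.3 Relation between Supervision Models

A reduction could use boosting, self-training, synthetic examples or any other adaptive strategy. The next theorem shows that none of these succeeds where PEEL does not. The lower bound allows unlimited computation. It also allows *concept queries*, which return the member $f_s$ of the class for a chosen index $s$.

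**Theorem 4 (Classification of reductions).** Let $\mathcal A$ be identifiable. Then $\mathcal B\succeq\mathcal A$ if and only if every mixed set of types of $\mathcal B$ has a non-negative rewrite into $\mathcal A$.

If this condition fails, there is a polynomial $N_0$ such that the following holds for all large $n$. Consider any algorithm that uses at most $2^{n/3}$ examples, learner calls and concept queries to train and make a prediction. Then there are a class $\{f_s:s\in\{0,1\}^n\}$, an $\mathcal A$-learner for it with sample bound $N_0(n,1/\epsilon,1/\delta)$, and a $\mathcal B$-source on which the algorithm has expected risk at least $1/(2|\mathcal T|)$.

The proof is in Appendix C. It constructs a valid learner that releases a concept only when its sample looks like $\mathcal A$-data for that concept. Before the target is released, every sample that the reduction can assemble behaves like the output of a non-negative matrix $M$.

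For identifiable $\mathcal B$, exhaustive search succeeds with $2^n$ concept queries. The lower bound is therefore tight up to the constant in the exponent.

### 3.4 Hardness for All Efficient Algorithms

We next remove the black-box restriction and require the hard class to be SQ-learnable.

**Definition 5 (Substitution).** A *substitution* in $\mathcal B$ consists of a label $y_0$ and rational distributions $p^1,\dots,p^q$ on $\mathcal T$ with three properties:

1. All of them give the same weak-label law $b=\sum_tp^y_tB_t$.
2. For $y\ne y_0$, the distribution $p^y$ gives no mass to the label $y$.
3. The number $\sigma=1-\max_y p^{y_0}(\ell^{-1}(y))$ is positive.

In words, each label other than $y_0$ can be removed from a mixed population without changing the weak labels.

**Assumption 6.** The following primitives exist and are secure against polynomial-time adversaries.

1. Pseudorandom functions and statistically binding commitments.
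2. Non-interactive proofs for NP with adaptive multi-theorem zero knowledge and statistical soundness. Soundness means that, except with negligible probability over the reference string, no false statement has an accepted proof.
3. For every polynomial $P$, an encryption scheme with $n$-bit secret keys $s$ that is secure for key-dependent messages. That is, an adversary who submits circuits $g$ of size at most $P(n)$ cannot distinguish encryptions of $g(s)$ from encryptions of a fixed message.

All three follow from the standard Learning with Errors (LWE) assumption. The first needs only one-way functions. For the second, see Peikert & Shiehian (2019) and Feige et al. (1999). For the third, see Applebaum et al. (2009) and Applebaum (2011).

**Theorem 7.** Suppose that Assumption 6 holds and that $\mathcal B$ has a substitution. Then there is a class of polynomial-size circuits that has an efficient SQ learner, but for which every polynomial-time algorithm has expected risk at least $\sigma/2$ on some $\mathcal B$-source, for all large values of the size parameter.

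The proof is in Appendix D. Each instance contains an encryption of its label, and each label $y\ne y_0$ is banned from a slab determined by the secret key. The substitution hides the slabs from the weak labels.

The main difficulty is that the SQ learner must succeed under *every* distribution, including distributions chosen with knowledge of the key. We show that any diffuse distribution that avoids a slab reveals a short list containing the key.

## 4 Consequences for Complementary-Label Learning

Both corollaries are proved in Appendix E.

### 4.1 How Far SCAR Can Be Relaxed

**Corollary 8.** Suppose that Assumption 6 holds.

(a) Let $q\ge3$ and $\bar c_k\le1/2$ for all $k$. Then $\mathrm{RATE}(\underline c,\bar c)$ preserves SQ learnability if and only if $\underline c_k=\bar c_k$ for all but at most one $k$.

(b) For $q\ge3$, any $T$ and any $\xi>0$, the model $\mathrm{BIAS}(T,\xi)$ does not preserve SQ learnability.

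(c) A known transition matrix preserves SQ learnability if and only if its rows are linearly independent, that is, if and only if every loss has an unbiased risk estimator.

(d) For $q=2$, a model preserves SQ learnability if and only if every mixed set has a rewrite into $\mathrm{ORD}$.

Parts (a) and (b) hold although no complementary label is ever wrong. They show that a general efficient method cannot simply drop instance independence. Part (c) gives a converse to the simulation theorem of Fotakis et al. (2021).

### 4.2 Comparison between Settings

A weak label is *private to $y$ in $I$* if some type in $I$ emits it and all such types have label $y$.

**Corollary 9.**

(a) $\mathcal B\succeq\mathrm{ORD}$ if and only if, in every mixed set, at least two labels have private weak labels.

(b) $\mathrm{IND}(\underline c,\bar c)\succeq\mathrm{ORD}$. In contrast, $\mathrm{SCAR}(c)\not\succeq\mathrm{ORD}$ if $q\ge3$ and all $c_k\le1/2$.

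(c) $\mathrm{UNI}_j\succeq\mathrm{UNI}_{j'}$ if and only if $j\ge j'$.

(d) $\mathrm{SCAR}(c)\succeq\mathrm{UNI}_1$. If all rates are equal, the converse holds if and only if the common rate is at most $1/(q-1)$.

By (b), the SCAR assumption alone does not allow the negative terms to be replaced by any resampling or relabeling scheme, however adaptive. By (c), no polynomial increase in the number of examples makes up for one missing complementary label in a general reduction.

Part (a) also has a positive side. Suppose that an annotator only answers whether $y\le k$, for a random $k\in\{1,\dots,q-1\}$. No answer identifies a middle class. Yet the smallest and largest labels of every mixed set have private answers, so these data can drive any ordinary learner.

## 5 Conclusion

Efficient black-box reductions between weak supervision models are characterized by non-negative local risk rewrites. For SQ learners, signed rewrites suffice, and under LWE they are also necessary in the families of Corollary 8. Extending general complementary-label methods beyond SCAR therefore requires further structure, such as independent selections or a specific concept class.

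## References

- Applebaum. Key-dependent message security: Generic amplification and completeness. EUROCRYPT, 2011.
- Applebaum, Cash, Peikert, Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO, 2009.
- Bellare, Goldwasser. New paradigms for digital signatures and message authentication based on non-interactive zero knowledge proofs. CRYPTO, 1989.
- Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.
- Chiang, Sugiyama. Unified risk analysis for weakly supervised learning. arXiv:2309.08216, 2023.
- Decatur, Goldreich, Ron. Computational sample complexity. SIAM J. Comput., 1999.
- Diakonikolas, Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT, 2022.
- Diakonikolas, Ma, Ren, Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.
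- Feige, Lapidot, Shamir. Multiple noninteractive zero knowledge proofs under general assumptions. SIAM J. Comput., 1999.
- Feldman, Guzmán, Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA, 2017.
- Feng, Kaneko, Han, Niu, An, Sugiyama. Learning with multiple complementary labels. ICML, 2020.
- Fotakis, Kalavasis, Kontonis, Tzamos. Efficient algorithms for learning from coarse labels. COLT, 2021.
- Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 1952.
- Ishai, Korb, Lou, Sahai. Beyond the Csiszár–Körner bound: Best-possible wiretap coding via obfuscation. CRYPTO, 2022.
- Ishida, Niu, Hu, Sugiyama. Learning from complementary labels. NeurIPS, 2017.
- Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
- Liu, Dietterich. Learnability of the superset label learning problem. ICML, 2014.
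- Mai, Chiang, Shih, Niu, Sugiyama, Lin. Embracing biased transition matrices for complementary-label learning with many classes. arXiv:2605.15586, 2026.
- O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
- Peikert, Shiehian. Noninteractive zero knowledge for NP from (plain) learning with errors. CRYPTO, 2019.
- Servedio. Computational sample complexity and attribute-efficient learning. JCSS, 2000.
- Sherstov. Communication complexity under product and nonproduct distributions. Computational Complexity, 2010.
- Sudan, Trevisan, Vadhan. Pseudorandom generators without the XOR lemma. JCSS, 2001.
- van Rooyen, Williamson. A theory of learning with corrupted labels. JMLR, 2018.
- Wang, Ishida, Zhang, Niu, Sugiyama. Learning with complementary labels revisited: The selected-completely-at-random setting is more practical. ICML, 2024.
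- Wang, Ning, Roth. Learnability with indirect supervision signals. NeurIPS, 2020.
- Yu, Liu, Gong, Tao. Learning with biased complementary labels. ECCV, 2018.
- Zadrozny, Langford, Abe. Cost-sensitive learning by cost-proportionate example weighting. ICDM, 2003.

## A Discussions

### A.1 Related Work

Blackwell (1953) orders experiments by stochastic post-processing, and Ishai et al. (2022) show that this order governs computational wiretap coding. The order in Theorem 4 is more permissive, because a learner can reject examples and can use what it has already learned.

One round of PEEL uses either rejection sampling, as in Zadrozny et al. (2003), or SQ simulation, as in Kearns (1998). Lemma 10 is a Scheffé-type tournament. Hardness under instance-dependent noise was previously known for halfspaces with Massart noise (Diakonikolas & Kane, 2022).

Theorem 7 builds on several earlier ideas.

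- Hiding a coded key in labeled examples goes back to Decatur et al. (1999) and Servedio (2000).
- Certifying the outputs of a committed pseudorandom function is due to Bellare & Goldwasser (1989).
- Substitutions generalize the mixture condition of Diakonikolas et al. (2025).
- Sherstov (2010) and Patel (2026) constructed classes that are easy under every marginal distribution but complex in other senses.

### A.2 Summary of Assumptions

Theorems 3 and 4 and Corollary 9 are unconditional. Theorem 7 and the negative statements of Corollary 8 use Assumption 6. Throughout, the true label is a function of the instance.

### A.3 Limitations

For $q\ge3$, we have not shown that the absence of signed rewrites implies a substitution. The SQ classification of general instance-dependent models thus remains open. The hard classes are specially constructed, so they do not exclude algorithms for particular classes such as linear classifiers. Finally, we do not control how the running time of PEEL grows with the model.

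## B Proof of Theorem 3

Call a source an *$I$-source* if $t\in I$ almost surely. We show by induction on $|I|$ that PEEL$(I)$ learns efficiently from $I$-sources. This is clear if $I$ is not mixed. Each subroutine has a preset polynomial budget of examples and time, and returns a constant classifier if the budget runs out.

Let $I$ be mixed. Scale its rewrite so that $\sum_a|M_{za}|\le1$ for every $z$, which gives $d_t\le1$. Let $d_*$ be the smallest positive $d_t$.

**One round.** We claim that, for any $\alpha>0$, we can efficiently find $h$ with
$$\mathbb P\big(d_t>0,\ h(x)\ne f(x)\big)\le\alpha,\tag{2}$$
with any prescribed confidence. If $\bar d=\mathbb E[d_t]<\alpha d_*$, every $h$ satisfies (2). Otherwise, define
$$\mathcal D'(x')=\mathbb E[d_t\mathbf 1\{x=x'\}]/\bar d.$$
Any $h$ with risk at most $\alpha d_*$ under $\mathcal D'$ satisfies (2), since $\bar d\le1$. It remains to run the base learner on $\mathcal D'$.

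In case (a), replace $(x,z)$ by $(x,a)$ with probability $M_{za}$, and discard it with the remaining probability. The retained instances follow $\mathcal D'$. Given $x$, their weak-label law is a convex combination of the vectors $B_tM/d_t\in\mathcal A_{f(x)}$. They therefore form an $\mathcal A$-source, and the retention probability is $\bar d\ge\alpha d_*$.

In case (b), the computation in (1) gives
$$\mathbb E_{\mathcal D'}[\phi(x,f(x))]=\frac{\mathbb E\sum_yM_{zy}\phi(x,y)}{\mathbb E\sum_yM_{zy}}.$$
Both integrands are bounded by 1, and the denominator is $\bar d$. Polynomially many fresh examples therefore answer each query.

**Recursion.** Each $I_k$ is a proper subset of $I$, because the types with $d_t>0$ have at least two labels. Put $\delta'=\delta/(4q)$. Let $N\ge1$ bound the sample sizes of the procedures for the sets $I_k$ at accuracy $\epsilon/3$ and failure probability $\delta'$. Set
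$$\eta=\min\{\epsilon/3,\ \delta'/N\},\qquad\alpha=\frac{\eta\epsilon}{3q},$$
and obtain (2) with failure probability $\delta/4$.

Call the cell $\{h=k\}$ *heavy* if its probability is at least $\epsilon/(3q)$. In a heavy cell, (2) gives $\mathbb P(t\notin I_k\mid h=k)\le\eta$. Conditioning further on $t\in I_k$ yields an $I_k$-source for the same target, at total variation distance at most $\eta$.

Draw enough examples that every heavy cell receives $N$ of them, except with probability $\delta/4$. By coupling, the recursive call on a heavy cell has conditional risk at most $\epsilon/3+\eta$, except with probability $\delta'+N\eta\le2\delta'$.

The other cells have total mass at most $\epsilon/3$. Hence the final risk is at most $\epsilon$ with probability at least $1-\delta$. The recursion has depth at most $|\mathcal T|$ and each level composes polynomials, so the procedure is efficient. ∎

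## C Proof of Theorem 4

Sufficiency is Theorem 3(a). For the lower bound, fix a mixed set $I$ with no non-negative rewrite into $\mathcal A$.

### C.1 Two Lemmas

**Lemma 10 (Selection).** For identifiable $\mathcal A$, there are a constant $C_1$ and a rule $\mathrm{Select}(\mathcal S,\mathcal G)$ with the following property. Let $\mathcal G_0$ be a finite family of classifiers. Let $\mathcal S$ consist of $N\ge C_1\alpha^{-2}\log(2|\mathcal G_0|/\delta)$ examples from an $\mathcal A$-source. With probability at least $1-\delta$, for every $\mathcal G\subseteq\mathcal G_0$ that contains a classifier of risk at most $2\alpha$, the selected classifier has risk at most $C_1\alpha$.

*Proof.* Disjoint polytopes are strictly separated. For $y\ne y'$, choose $\psi_{yy'}:\mathcal Z_{\mathcal A}\to[-C,C]$ whose mean is at least $1$ on $\mathcal A_y$ and at most $-1$ on $\mathcal A_{y'}$. Put $\psi_{yy}=0$ and
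$$V(g,g')=\mathbb E\,\psi_{g'(x)g(x)}(a).$$
Let $\widehat V$ be the empirical version. Select the $\hat g\in\mathcal G$ that minimizes $\max_{g'\in\mathcal G}\widehat V(\hat g,g')$, breaking ties by a fixed order on functions.

For large $C_1$, Hoeffding's inequality gives $|\widehat V-V|\le\alpha$ on $\mathcal G_0^2$ with probability at least $1-\delta$. If $g_0\in\mathcal G$ has risk at most $2\alpha$, then for all $g$,
$$V(g_0,g)\le2C\alpha,\qquad V(g,g_0)\ge R(g)-2\alpha-2C\alpha.$$
The first bound gives $V(\hat g,g_0)\le(2C+2)\alpha$. The second then gives $R(\hat g)\le(4C+4)\alpha$. ∎

Let $K_t$ be the cone generated by $\mathcal A_{\ell(t)}$. All distances below are in $\ell_1$.

**Lemma 11.** There are a label $y_0$ and a constant $C_0$ such that the function
$$\Gamma\big((v_t)_{t\in I}\big)=\sum_{t\in I:\,\ell(t)\ne y_0}\|v_t\|_1-C_0\sum_{t\in I}\operatorname{dist}(v_t,K_t)$$
satisfies $\Gamma((B_tM)_{t\in I})\le0$ for every $M\ge0$.

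*Proof.* Consider the polyhedral cone
$$\mathcal M=\{M\ge0:B_tM\in K_t\text{ for all }t\in I\}.$$
If two of its members were nonzero on types of different labels, their sum would be a non-negative rewrite. So there is a label $y_0$ such that $B_tM'=0$ whenever $M'\in\mathcal M$, $t\in I$ and $\ell(t)\ne y_0$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus every $M\ge0$ lies within $O(\sum_t\operatorname{dist}(B_tM,K_t))$ of some $M'\in\mathcal M$. For $\ell(t)\ne y_0$ we have $B_tM=B_t(M-M')$, and the claim follows. ∎

### C.2 The Learner

Take any maps $\tau_s:\mathcal X\to I$ for $s\in\{0,1\}^n$, and put $f_s=\ell\circ\tau_s$. On input $\epsilon$ and a sample $\mathcal S=((x_i,a_i))_{i\le N}$, set
$$\alpha=\frac{\epsilon}{C_1},\qquad\gamma=\frac1{2(1+C_0)|I||\mathcal Z_{\mathcal A}|},\qquad\theta=\frac{\gamma^2\alpha^2}{n}.$$

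Call an example *rare* if its instance occurs at most $\theta N$ times in $\mathcal S$. For a map $\tau$, let $v_t(\tau)$ be the histogram of the $a_i$ over the rare examples with $\tau(x_i)=t$. Say that $\tau$ *passes* if $N\ge1$ and $\Gamma(v(\tau))\ge\alpha N/2$.

Let $\mathcal F$ be the family of classifiers that equal $y_0$ outside at most $1/\theta$ points. The learner returns
$$\mathrm{Select}\big(\mathcal S,\ \mathcal F\cup\{f_s:\tau_s\text{ passes}\}\big).$$

**The learner is valid.** Let $\mathcal S$ come from an $\mathcal A$-source for $f_s$. The family $\mathcal G_0=\mathcal F\cup\{f_{s'}\}_{s'}$ has $\log|\mathcal G_0|=O(n/\theta)$. Given the instances, the $a_i$ are independent and $\mathbb E[v_t(\tau_s)]\in K_t$.

Hence there is a polynomial $N_0$, independent of the maps, such that for $N\ge N_0$ the following all hold with probability at least $1-\delta$:

- $C_0\sum_t\operatorname{dist}(v_t(\tau_s),K_t)\le\alpha N/2$;
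- the empirical disagreement of each $g\in\mathcal F$ with $f_s$ is within $\alpha$ of $R(g)$;
- the conclusion of Lemma 10.

If $\tau_s$ passes, a candidate has risk zero. Otherwise, fewer than $\alpha N$ rare examples have a true label other than $y_0$. Consider the classifier that equals $f_s$ on the instances occurring more than $\theta N$ times and equals $y_0$ elsewhere. It belongs to $\mathcal F$ and has risk at most $2\alpha$. In both cases, the output has risk at most $\epsilon$.

### C.3 A Reduction Cannot Pass the Test

Let $\tau$ be a uniformly random map from $\mathcal X$ to $I$. Suppose that we observe $z_x\sim B_{\tau(x)}$ at some distinct points $x$, possibly at none. Put $b=|I|^{-1}\sum_{t\in I}B_t$. Given the observations, the values $\tau(x)$ are independent, and
$$\mathbb P(\tau(x)=t)=\begin{cases}B_{t,z_x}/(|I|\,b_{z_x})&\text{if }x\text{ is observed},\\1/|I|&\text{otherwise.}\end{cases}$$

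Fix any call $(\epsilon,\mathcal S)$ chosen from these observations. Among its rare examples with weak label $a$, let $N_{za}$ count those whose instance was observed with $z$. Let $N_a$ count those whose instance was not observed. Since each $B_t$ sums to one,
$$\mathbb E[v_t(\tau)]=B_tM,\qquad M_{za}=\frac{N_{za}/b_z+N_a}{|I|}\ge0,$$
where $0/0=0$. Lemma 11 gives $\Gamma(\mathbb E[v(\tau)])\le0$.

The function $\Gamma$ is $(1+C_0)$-Lipschitz. So $\tau$ passes only if some coordinate of $v(\tau)$ differs from its mean by at least $\gamma\alpha N$. Each coordinate is a sum of independent terms, one per distinct instance, whose squared ranges sum to at most $\theta N^2$. Hoeffding's inequality yields
$$\mathbb P(\tau\text{ passes})\le2|I||\mathcal Z_{\mathcal A}|\,e^{-2n}.\tag{3}$$

### C.4 The Lower Bound

Let $Q=\lfloor2^{n/3}\rfloor$. Draw the maps $\tau_s$, one further map $\tau^*$ and an index $s^*$ independently and uniformly. The source draws $x$ uniformly and $z\sim B_{\tau^*(x)}$. The $Q$ training instances and one test instance are distinct except with probability $O(Q^22^{-n})$, and we condition on this event.

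Compare two runs of the algorithm with the same data and the same coins.

- In the *real* run, $\tau_{s^*}$ is replaced by $\tau^*$, and the class and learner are those of Section C.2.
- In the *simulated* run, nothing is replaced. An index is *open* once it has been the subject of a concept query, and the learner lets only open indices pass.

In the simulated run, the algorithm's view depends only on the data, its coins and the open maps. Thus $s^*$ is opened with probability at most $Q2^{-n}$.

Moreover, (3) applies at each call to $\tau^*$ and to every unopened map. The probability that any of them ever meets the passing condition is $O(Q2^ne^{-2n})$. If neither event occurs, the two runs coincide.

In the simulated run, the type of the test instance is uniform on $I$ and independent of the prediction. Since $I$ is mixed, the prediction is wrong with probability at least $1/|I|$. The real run therefore errs with probability at least $1/|I|-o(1)$. Fixing the maps and $s^*$ by averaging completes the proof. ∎

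## D Proof of Theorem 7

In this appendix, $n$ is the key length. Instances will have length $\mathrm{poly}(n)$.

### D.1 An Avoided Slab Reveals the Key

Fix disjoint bounded open intervals $J_y$, for $y\ne y_0$, with rational endpoints and total standard Gaussian measure below $\sigma/4$. For $\xi\in\{\pm1\}^m$, write $\xi^S=\prod_{i\in S}\xi_i$.

**Lemma 12.** There are constants $r\in\mathbb N$ and $\gamma\in(0,1]$ such that the following holds for all large $m$. Let $v\in\{\pm1\}^m$ and $y\ne y_0$. Let $\xi\in\{\pm1\}^m$ be random, with $\langle v,\xi\rangle/\sqrt m\notin J_y$ almost surely. Then, for some $1\le j\le r$,
$$\Big|m^{-j/2}\sum_{|S|=j}v^S\,\mathbb E[\xi^S]\Big|\ge\gamma.$$

*Proof.* Let $\omega$ be a quadratic that is positive exactly on $J_y$. Polynomials are dense in $L^2((1+w^2)e^{-w^2/2}dw)$. Approximating $\mathbf 1_{J_y}$ by a polynomial $g$ and rescaling, we obtain $P=\omega g^2$ with Gaussian mean $2$ and $P\le0$ outside $J_y$. Let $r$ bound the degrees of these polynomials over all $y$.

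By symmetry, the multilinear expansion on the cube has the form
$$P\big(\langle v,\xi\rangle/\sqrt m\big)=\sum_{j=0}^ra_j\,m^{-j/2}\sum_{|S|=j}v^S\xi^S.$$
The moments of a normalized sum of uniform signs converge to the Gaussian moments. For large $m$, this gives $a_0\ge1$ and, by Parseval's identity, $a_j^2\binom mjm^{-j}=O(1)$. Hence $a_j=O(1)$.

Under the given law of $\xi$, the left side has non-positive mean. The terms with $j\ge1$ must therefore contribute at most $-1$, which proves the claim. ∎

Put $W=6(2n)^{r/2}$. Call a distribution on $\{0,1\}^n$ *diffuse* if each point has mass at most $m^{-2r}$. Call $G:\{0,1\}^n\to\{\pm1\}^m$ *spreading* if, for every diffuse distribution of $u$,
$$\sum_{|S|=j}\big(\mathbb E[G(u)^S]\big)^2\le W^2\qquad(1\le j\le r).$$
The bound $W$ does not depend on $m$, which is what makes decoding possible.

**Lemma 13.** Let $m\ge n$. A random $G$ with uniform, $m^r$-wise independent values is spreading except with probability $2^{-\Omega(n)}$.

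*Proof.* Put $K=m^r$. For each $j$, take a $1/2$-net of the unit sphere in $\mathbb R^{\binom mj}$ with at most $5^K$ points. For a net point $a$, let $P_a(\xi)=\sum_Sa_S\xi^S$.

For uniform $\xi$, hypercontractivity gives $\|P_a\|_{2n}\le(2n-1)^{j/2}\|P_a\|_2$ (O'Donnell, 2014, Theorem 9.21). By Markov's inequality,
$$\mathbb P\big(|P_a|>2(2n)^{r/2}\big)\le2^{-2n}.$$
So the probability that $|P_a(G(u))|$ exceeds this threshold for $K$ distinct values of $u$ is at most $2^{nK}2^{-2nK}$. Except with probability $r5^K2^{-nK}$, this happens for no net point.

We always have $|P_a|\le m^{r/2}$. For diffuse $u$, it follows that
$$\mathbb E[P_a(G(u))]\le2(2n)^{r/2}+Km^{-2r}m^{r/2}\le W/2.$$
The norm of a vector is at most twice its largest inner product with a net point, which completes the proof. ∎

Such a $G$ has a polynomial-size description: take a random polynomial of degree less than $m^r$ over $\mathbb F_{2^m}$.

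We also use the following codes (Sudan et al., 2001). For every $\rho>0$, there is a map $C:\{0,1\}^n\to\{\pm1\}^m$ with $n\le m\le\mathrm{poly}(n/\rho)$. In time $\mathrm{poly}(n/\rho)$, one can encode, and one can list all $s$ with $\langle C(s),w\rangle\ge\rho m$ for a given $w\in\{\pm1\}^m$.

Take $\beta=\gamma/(4W)$ and $\rho=\beta^2/4$, which fixes $m=\mathrm{poly}(n)$. Define
$$\mathrm{ban}_s(u)=\begin{cases}y&\text{if }\langle C(s),G(u)\rangle/\sqrt m\in J_y,\\y_0&\text{if this number lies in no }J_y.\end{cases}$$

**Lemma 14.** Let $G$ be spreading and $y\ne y_0$. Let $u$ be diffuse, with $\mathrm{ban}_s(u)\ne y$ almost surely. Suppose that we are given estimates $\hat\mu_S$ of $\mathbb E[G(u)^S]$, for $1\le|S|\le r$, with error at most $\gamma m^{-r}/2$. Then we can compute a list containing $s$ in polynomial time.

*Proof.* Let $v=C(s)$, and take $j$ from Lemma 12. Then
$$\Big|\sum_{|S|=j}v^S\hat\mu_S\Big|\ge\frac\gamma2m^{j/2},\qquad\sum_{|S|=j}\hat\mu_S^2\le4W^2.$$
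For $|S'|=j-1$, define $w^{(S')}\in\mathbb R^m$ by $w^{(S')}_i=\hat\mu_{S'\cup\{i\}}$ for $i\notin S'$, and by zero for $i\in S'$. We have
$$\sum_{S'}v^{S'}\langle v,w^{(S')}\rangle=j\sum_{|S|=j}v^S\hat\mu_S.$$
There are at most $m^{j-1}$ sets $S'$, so Cauchy–Schwarz gives
$$\sum_{S'}\langle v,w^{(S')}\rangle^2\ge\frac{j^2\gamma^2m}4,\qquad\text{while}\qquad\sum_{S'}\|w^{(S')}\|_2^2\le4jW^2.$$
Thus some nonzero $w=\pm w^{(S')}$, rescaled so that $\|w\|_2^2=m$, satisfies $\langle v,w\rangle\ge\beta m$.

Let $w^\lambda_i=\operatorname{sign}(w_i)\mathbf 1\{|w_i|>\lambda\}$. Then
$$\int_0^\infty\langle v,w^\lambda\rangle\,d\lambda\ge\beta m,\qquad\langle v,w^\lambda\rangle\le m/\lambda^2.$$
The range $\lambda>2/\beta$ contributes at most $\beta m/2$. Hence $\langle v,w^\lambda\rangle\ge\beta^2m/4=\rho m$ for some $\lambda$. Filling all zeros of $w^\lambda$ with a suitable common sign does not decrease this inner product.

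The algorithm tries every $j$, every $S'$, both signs, each of the at most $m+1$ distinct vectors $w^\lambda$, and both fillings. It list-decodes each resulting word. ∎

### D.2 The Concept Class

The map $s\mapsto\mathrm{ban}_s(u)$, followed by a constant-size table, has circuits of fixed polynomial size. Choose the encryption scheme of Assumption 6 for this size. If it has a public key, include that key in the string $e$ below.

Let $F_k$ be a pseudorandom function. Given $(G,s,k)$ and $u\in\{0,1\}^n$, use the bits of $F_k(u)$ to draw
$$t(u)\sim p^{\mathrm{ban}_s(u)},\qquad\mathsf{ct}_{s,k}(u)=\mathrm{Enc}_s\big(\ell(t(u))\big).$$
We round the probabilities with error $O(2^{-n})$, without enlarging their supports.

A *public string* is $e=(G,\mathsf{com},\mathsf{crs})$, where $\mathsf{com}$ is a commitment and $\mathsf{crs}$ is a reference string. An instance $x=(e',u,\mathsf{ct},\pi)$ is *valid for $e$* if $e'=e$ and $\pi$ is an accepted proof of the statement

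> $\mathsf{com}$ opens to some $(s,k)$ with $\mathsf{ct}=\mathsf{ct}_{s,k}(u)$.

Call $e$ *good* if $G$ is spreading and, for each $u$, at most one $\mathsf{ct}$ occurs in valid instances. An honestly generated $e$ is good except with negligible probability, by Lemma 13, binding and soundness.

For each good $e$ and each $s\in\{0,1\}^n$, the class contains
$$f_{e,s}(x)=\begin{cases}\mathrm{Dec}_s(\mathsf{ct})&\text{if }x\text{ is valid for }e\text{ and }\mathrm{Dec}_s(\mathsf{ct})\in\mathcal Y\setminus\{\mathrm{ban}_s(u)\},\\y_0&\text{otherwise.}\end{cases}$$
These are polynomial-size circuits with two useful properties. On valid instances, the label depends only on $u$. Also, an instance with label $y\ne y_0$ is valid and has $\mathrm{ban}_s(u)\ne y$.

### D.3 The SQ Learner

Let $f=f_{e,s}$, let $\mathcal D$ be arbitrary, and put $\theta=\epsilon m^{-2r}/(4q)$.

**Step 1: find $e$.** Estimate $\mathbb P(f\ne y_0)$ to within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, return the constant $y_0$. Otherwise, $\mathbb P(f\ne y_0,\ e'_i=1)$ is zero if $e_i=0$ and at least $\epsilon/2$ if $e_i=1$. One query per bit recovers $e$.

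**Step 2: memorize heavy points.** Weight each prefix of $u$ by the probability that it occurs together with $f\ne y_0$. Extend prefixes one bit at a time, estimating their weights to within $\theta/4$. Keep those with an estimate of at least $3\theta/4$. At most $2/\theta$ survive at each length.

The final set $U$ contains every $u$ of weight at least $\theta$, and only strings of weight at least $\theta/2$. Further queries determine the unique label of each $u\in U$.

Let $h_U$ predict this label on valid instances with $u\in U$, and $y_0$ elsewhere. Its risk is
$$\sum_{y\ne y_0}\mathbb P(f=y,\ u\notin U).$$
Estimate each term to within $\epsilon/(4q)$. If all estimates are at most $\epsilon/(2q)$, return $h_U$.

**Step 3: recover the key.** Otherwise, we have found $y\ne y_0$ with $\mathbb P(f=y,\ u\notin U)\ge\epsilon/(4q)$. Conditioned on this event, $u$ is diffuse and $\mathrm{ban}_s(u)\ne y$.

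The conditional moments are ratios of statistical queries, so Lemma 14 gives a list containing $s$. For each $s'$ in the list, estimate the risk of $f_{e,s'}$ to within $\epsilon/2$. Return the best candidate, whose risk is at most $\epsilon$.

The running time and all inverse accuracies are polynomial in $n$ and $1/\epsilon$.

### D.4 Hardness from Weak Labels

Generate $s$, $k$ and $e$ honestly, with $\mathsf{com}$ a commitment to $(s,k)$. The source draws $u$ uniformly and outputs
$$x=(e,u,\mathsf{ct}_{s,k}(u),\pi),\qquad z\sim B_{t(u)},$$
where $\pi$ is a fresh honest proof. Property 2 of the substitution gives $f_{e,s}(x)=\ell(t(u))$. So this is a $\mathcal B$-source whenever $e$ is good. If decryption or verification can fail with negligible probability, give the failing points any legal weak-label law. This changes the experiment negligibly.

Run a polynomial-time algorithm on this source, and let $\varepsilon$ be the probability that it mispredicts $\ell(t(u))$ on a fresh test instance. Make three changes in turn.

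1. Simulate the reference string and all proofs.
2. Replace $\mathsf{com}$ by a commitment to zeros.
3. Replace $F_k$ by a random function.

These changes are justified by zero knowledge, hiding and pseudorandomness, respectively. Each reduction knows $s$ and can check the prediction, so the error probability changes negligibly.

The sampled values of $u$ are distinct except with negligible probability. Hence each example now uses a fresh type $t\sim p^{\mathrm{ban}_s(u)}$, a weak label $z\sim B_t$ and a fresh encryption of $\ell(t)$.

By property 1 of the substitution, we can generate the same example in a different order. Draw $u$ uniformly and $z\sim b$. For each $y\in\mathcal Y$, draw a type $t_y$ with
$$\mathbb P(t_y=t\mid z)=p^y_tB_{tz}/b_z.$$
Then request an encryption of the key-dependent message
$$g(s)=\ell\big(t_{\mathrm{ban}_s(u)}\big).$$
This procedure uses $s$ only through the encryption oracle.

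Our distinguisher generates the training examples and the test instance in this way, withholding the weak label of the test instance. It accepts if the prediction equals $\ell(t_{y_0})$ for the test instance.

- Suppose that the oracle encrypts $g(s)$. The vector $G(u)$ is uniform and independent of $s$, so $\mathbb P(\mathrm{ban}_s(u)\ne y_0)\le\sigma/4+o(1)$ by the central limit theorem. The distinguisher accepts with probability at least $1-\varepsilon-\sigma/4-o(1)$.
- Suppose that the oracle encrypts a fixed message. The test type $t_{y_0}$ then has law $p^{y_0}$ and is independent of the prediction. The distinguisher accepts with probability at most $1-\sigma$.

Security forces $\varepsilon\ge3\sigma/4-o(1)$. By averaging, for all large $n$ some choice of $s$, $k$ and a good $e$ gives expected risk at least $\sigma/2$. ∎

## E Proofs of Corollaries 8 and 9

### E.1 Proof of Corollary 8

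By Theorems 3(b) and 7, it suffices to exhibit either rewrites or a substitution.

We use the following observation twice. Suppose that one law $b$ is a proper rational mixture of labels $\{3,1\}$ and also of labels $\{3,2\}$. Take $y_0=3$, let $p^1$ be the second mixture, and let every other $p^y$ be the first. This is a substitution.

**(a)** Suppose that all but at most one rate are fixed. For each fixed rate $c_k$, put
$$M_{\bar Y,k}=1-\mathbf 1\{k\in\bar Y\}/c_k.$$
If a column remains, choose it so that each row sums to one. Then $B_tM$ is the unit vector of $\ell(t)$ for every type, so $M$ is a rewrite on every mixed set.

Conversely, suppose that the intervals of classes 1 and 2 are non-degenerate, and write $c_k=\underline c_k$. Select each class $k\ge4$ independently at rate $c_k$. Independently of this, select at most one of the classes $1,2,3$. This is possible because only two of them are eligible and each has rate at most $1/2$.

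The law of $\bar Y$ is then an affine function of the first three rates. For small rational $\eta>0$,
$$\begin{aligned}(c_1,c_2,\eta c_3)&=(1-\eta)\Big(\frac{c_1}{1-\eta},\,c_2,\,0\Big)+\eta\,(0,c_2,c_3)\\&=(1-\eta)\Big(c_1,\,\frac{c_2}{1-\eta},\,0\Big)+\eta\,(c_1,0,c_3).\end{aligned}$$
These are legal mixtures of labels $\{3,1\}$ and $\{3,2\}$.

**(b)** Let $T_y$ denote row $y$ of $T$. For small rational $\eta>0$, put
$$b=(1-\eta)T_3+\eta T_1,\qquad\eta'=\eta T_{13}/T_{23}.$$
The vector $b'=(b-\eta'T_2)/(1-\eta')$ sums to one, has third coordinate zero, and tends to $T_3$ as $\eta\to0$. So $b'\in\mathcal B_3$ for small $\eta$, and $b=(1-\eta')b'+\eta'T_2$ is the second mixture.

**(c)** If the rows are independent, a right inverse is a rewrite on every mixed set. Otherwise, take a rational $\lambda\ne0$ with $\sum_y\lambda_yB_y=0$. Its entries sum to zero.

The normalized positive and negative parts of $\lambda$ have disjoint supports and give the same weak-label law. Fix any $y_0$. For $y\ne y_0$, let $p^y$ be a part that omits $y$, and let $p^{y_0}$ be the average of the two parts.

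**(d)** Suppose that a mixed set $I$ has no rewrite, and let $I^{(y)}$ be its types of label $y$. Then one of the two columns of a rewrite cannot be found. Say that no $w$ has $B_tw=0$ on $I^{(1)}$ while $(B_tw)_{t\in I^{(2)}}$ is non-negative and nonzero.

By Stiemke's lemma, a subspace with no nonzero non-negative vector is orthogonal to a strictly positive vector. Hence there is a rational $\lambda\in\mathbb R^I$, positive on $I^{(2)}$, with $\sum_t\lambda_tB_t=0$. Its entries sum to zero.

Take $y_0=1$, let $p^2$ be uniform on $I^{(1)}$, and let $p^1=p^2+\eta\lambda$ for small rational $\eta>0$. This is a substitution. ∎

### E.2 Proof of Corollary 9

We apply Theorem 4 throughout.

**(a)** Let $M\ge0$ be a rewrite into $\mathrm{ORD}$ on $I$. If $M_{zy}>0$, no type in $I$ with a label other than $y$ can emit $z$. So each label with some $d_t>0$ has a private weak label. Conversely, mapping private weak labels to their owners and discarding the rest gives a non-negative rewrite.

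**(b)** In $\mathrm{IND}$, every type of label $y$ emits the private set $\mathcal Y\setminus\{y\}$.

For $\mathrm{SCAR}(c)$, take the laws for labels $1,2,3$ that select at most one of these three classes, as in Section E.1(a). Let $I$ consist of the types in convex decompositions of these laws. An emitted set containing $k\le3$ is emitted by both of the other two labels. A set avoiding $\{1,2,3\}$ is emitted only if $c_k<1/2$ for some $k\le3$, and then both labels other than $k$ emit it. So no weak label is private in $I$.

**(c)** If $j\ge j'$, keep a uniform subset of size $j'$. If $j<j'$, take $I=\mathcal T$ and let $B$ be the matrix of $\mathrm{UNI}_j$. For $M\ge0$, each nonzero column of $BM$ has at least $q-j$ positive entries. A rewrite allows at most $q-j'$, so none exists.

**(d)** The matrix $M_{\bar Y,\{k\}}=\mathbf 1\{k\in\bar Y\}/c_k$ is a non-negative rewrite into $\mathrm{UNI}_1$, with $d_t=q-1$.

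For the converse, let $c$ be the common rate. If $c\le1/(q-1)$, keep the uniform complementary label with probability $(q-1)c$ and output the empty set otherwise.

If $c>1/(q-1)$, every SCAR law gives positive mass to some set of size at least two. Let $B$ be the matrix of $\mathrm{UNI}_1$. In a non-negative rewrite on all labels, the column of $BM$ for such a set would be nonzero and would vanish on at least two labels. This is impossible, because each nonzero column has at least $q-1$ positive entries. ∎
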